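\documentclass[11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\ep{\varepsilon}
\def\vp{\varphi}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\cG{{\cal G}}
\def\cL{{\cal L}}
\def\cA{{\cal A}}
\def\cD{{\cal D}}
\def\muh{\widehat\mu}
\def\mut{\widetilde\mu}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\artanh{\operatorname{artanh}}

\title{\bf Guaranteed Gains of Uncertain Bayes Methods\\ in Area-level Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\large\bf Abstract.}\ \
An uncertain prior says that a fraction $\ep$ of the small areas have no random effect, and gives the other areas a conjugate distribution, the slab. We ask how much mean squared error can be saved by the first statement alone, when only the mean and variance of the slab are trusted. We answer this for small $\ep$ in all six natural exponential families with quadratic variance function $v_0+v_1\mu+v_2\mu^2$. The sign of $v_2$ decides the answer. If $v_2<0$, the minimax gain over the usual linear Bayes estimator is exactly zero up to an explicit threshold in $\ep$. If $v_2=0$ it is $\exp\{-(\kappa+o(1))/\ep^2\}$, and if $v_2>0$ it is $\exp\{-(\kappa+o(1))/\ep\}$. Every constant $\kappa$ is found in closed form. In comparison, the uncertain Bayes estimator gains order $\ep^2$ under the conjugate slab and loses order $\ep$ under another slab with the same two moments. Finally, an estimator that is never worse than the linear one is subject to the same exponents even when the slab is in fact conjugate.

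\section{Introduction}
Model-based small area estimation improves a noisy direct estimate by pulling it toward a synthetic mean. In a natural exponential family with quadratic variance function (NEF-QVF), the conjugate prior makes this shrinkage linear. The risk of the linear estimator depends only on the first two prior moments, and the estimator is minimax among priors having those moments (Jackson, O'Donovan, Zimmer and Deely, 1970; Morris, 1983). A user of the Fay-Herriot, Poisson-gamma or binomial-beta estimator therefore need not believe in the shape of the conjugate prior.

Datta and Mandal (2015) allowed the random effect to be absent in some areas, and Sugasawa, Kubokawa and Ogasawara (2015) carried this idea to the NEF-QVF. Their uncertain prior for an area mean is
$$
\ep\,\delta_m+(1-\ep)\times(\text{conjugate prior with mean }m),
$$
where $\delta_m$ is the point mass at the synthetic mean $m$, and $\ep=1-p$ in their notation. The resulting uncertain Bayes estimator is nonlinear, so the shape of the slab now matters. They examined this by simulation, replacing the gamma slab by log-normal and two-point slabs with the same mean and variance.

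Here we take all such slabs at once. If a fraction $\ep$ of the areas is known to lie exactly on the regression surface, how large an improvement $\Delta(\ep)$ on the linear estimator can be guaranteed? We show that $\Delta(\ep)$ vanishes on an interval for the binomial family. For the other five families it is exponentially small as $\ep\to0$, and we find the exact exponents.

Minimax problems with a prior atom, but no variance constraint, were studied for a normal mean by Bickel (1983). Our problem is closer to the stability of the characterization of conjugate priors by linear posterior means (Diaconis and Ylvisaker, 1979). For normal data, Calmon, Polyanskiy and Wu (2018, Lemma 4) bounded the Kolmogorov distance to the conjugate prior in terms of the excess risk of the linear estimator. Their bound implies $\Delta(\ep)\ge\exp(-C/\ep^2)$. In the other direction, Wu and Verd\'u (2010) showed that Gauss quadrature gives discrete priors whose marginals are exponentially close to normal; see also Ma, Wu and Yang (2024). The order $\ep^{-2}$ in the normal case is essentially due to these works, although they do not give the constant. Dytso and Poor (2020) considered stability in the L\'evy metric for Poisson data. We know of no published treatment of the present minimax problem.

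Among our tools, the bound on an atom by a Christoffel function goes back to Chebyshev and Markov (Karlin and Studden, 1966), and rescaled Gauss rules appear in Karvonen, Oates and Girolami (2021). Testing the estimation error against bounded functions of the data is the starting point of Calmon et al.\ (2018).

Section \ref{sec:gain} formulates the problem and gives its solution with examples. Section \ref{sec:risk} evaluates the uncertain Bayes estimator and its possible robust replacements. Section \ref{sec:conc} discusses the scope of the results, and the Appendix contains the proofs.

\section{Guaranteed Gain under Uncertain Priors}\label{sec:gain}

\subsection{Model setup and minimax gain}
We consider one area with known hyperparameters and omit the area index. The direct estimate $y$ has density
$$
f(y|\mu)=\exp\{n(\theta y-\psi(\theta))+c(y,n)\},\qquad \mu=\psi'(\theta),\qquad \Var(y|\mu)=Q(\mu)/n,
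$$
where $Q(\mu)=v_0+v_1\mu+v_2\mu^2$. Up to affine maps, the family is binomial if $v_2<0$, normal or Poisson if $v_2=0$, and gamma, negative binomial or generalized hyperbolic secant (GHS) if $v_2>0$ (Morris, 1982). Priors live on the open mean space, with the end points added in the binomial case. Integrals over $y$ are sums when $y$ is discrete.

Fix an interior point $m$ and $\nu>\max(0,v_2)$. Let $\Pi=\Pi_\nu$ be the conjugate prior, whose density in $\theta$ is proportional to $\exp\{\nu(m\theta-\psi(\theta))\}$, and let $g$ be its density in $\mu$. It has mean $m$, variance $\sigma^2=Q(m)/(\nu-v_2)$ and a finite moment of some order above two. Its Bayes estimator is
$$
\ell(y)=m+B(y-m),\qquad B=\frac{n}{n+\nu}.
$$

Let $\cG_\ep$ be the set of priors $G$ with mean $m$, variance $\sigma^2$ and $G(\{m\})\ge\ep$. These are the uncertain priors whose slab has mean $m$ and variance $\sigma^2/(1-\ep)$ and is otherwise arbitrary. The member used by Sugasawa et al.\ (2015) is
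$$
G_\ep=\ep\delta_m+(1-\ep)\Pi_{\nu_\ep},\qquad \nu_\ep=\nu-\ep(\nu-v_2),
$$
which is defined when $\ep<1$ and $\nu_\ep>0$.

Write $R(\muh,G)=\E_G[(\muh(y)-\mu)^2]$. For every $G\in\cG_0$ we have $\E_G[Q(\mu)]=\nu\sigma^2$, and hence $R(\ell,G)=(1-B)\sigma^2\equiv R_0$. The \emph{guaranteed gain} is
$$
\Delta(\ep)=R_0-\inf_{\muh}\sup_{G\in\cG_\ep}R(\muh,G).
$$
It is nondecreasing in $\ep$, and the minimax property of $\ell$ says that $\Delta(0)=0$.

For a signed measure $S$ on the mean space, put
$$
f_S(y)=\int f(y|\mu)\,S(d\mu),\qquad N_S(y)=\int\{\mu-\ell(y)\}f(y|\mu)\,S(d\mu),
$$
and let $f_0=f_\Pi$. Note that $N_\Pi=0$. If $G\in\cG_0$ and $\ell+\vp$ has finite risk, then
\begin{equation}\label{gain}
R_0-R(\ell+\vp,G)=2\int\vp N_G-\int\vp^2f_G.
\end{equation}
The maximum over $\vp$ is $D(G)=\int N_G^2/f_G$, the gain of a statistician who knows $G$.

\begin{lem}\label{lem:minimax}
If $\cG_\ep$ is nonempty, then $\Delta(\ep)=\inf_{G\in\cG_\ep}D(G)$, and a minimax estimator exists.
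\end{lem}

\subsection{Exact size of the gain}
For the binomial family, define
\begin{equation}\label{epstar}
\ep^*=\min\Big\{\int q\,d\Pi:\ q\text{ a polynomial},\ \deg q\le n+1,\ q\ge0\text{ on }[0,1],\ q(m)=1\Big\}.
\end{equation}
It is evaluated in Section \ref{sec:ex}. Our main result is the following.

\begin{thm}\label{thm:main}
Let $n$, $\nu$ and $m$ be fixed.
\begin{itemize}
\item[\rm(i)] In the binomial family there are constants $c,C>0$ such that
$$
c(\ep-\ep^*)_+^2\le\Delta(\ep)\le C(\ep-\ep^*)_+^2,\qquad 0\le\ep\le\nu/(\nu+1).
$$
\item[\rm(ii)] If $v_2=0$, then $\lim_{\ep\to0}\ep^2\log\Delta(\ep)=-\kappa$, where
$$
\begin{array}{lll}
\kappa=\pi s\artanh s,& s=\sqrt{1-B^2}&\text{(normal)},\\[3pt]
\kappa=4\pi^2\sigma^2g(m)^2\,s\artanh s,\quad& s=\sqrt{1-B}&\text{(Poisson)}.
\end{array}
$$
\item[\rm(iii)] If $v_2>0$, then $\lim_{\ep\to0}\ep\log\Delta(\ep)=-\kappa$, where
$$
\kappa=2\pi^2g(m)\sqrt{Q(m)/v_2}.
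$$
\end{itemize}
\end{thm}

The unfavourable priors are built from quadrature rules for $\Pi$ having a node at $m$. The slab places further atoms around the spike, and the data can hardly tell the result from $\Pi$. In (i) the data depend on finitely many prior moments, so the imitation can be perfect. In (ii) we use a Gauss rule for a suitably narrowed prior and then reweight it. In (iii) we use equally spaced nodes on the variance-stabilizing scale. The constant in (iii) does not depend on $n$.

\subsection{Some examples}\label{sec:ex}

\noindent{\bf [1] Fay-Herriot model.}\ \
The constant $\kappa$ depends only on the ratio of the random effect variance $\sigma^2$ to the sampling variance. When the two are equal, $s=\sqrt3/2$ and $\kappa\approx3.58$.

\medskip\noindent{\bf [2] Poisson-gamma model.}\ \
With $a=\nu m$ and $s^2=\nu/(n+\nu)$, we have
$$
\kappa=4\pi^2a^{2a-1}e^{-2a}\Gamma(a)^{-2}\,s\artanh s.
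$$

\noindent{\bf [3] Binomial-beta model.}\ \
By the theorem of Luk\'acs (Szeg\H{o}, 1975, Theorem 1.21.1), a polynomial in (\ref{epstar}) has the form $\sum_w wA_w^2$, each term having degree at most $n+1$. Here $w$ runs over $\{1,\mu(1-\mu)\}$ for odd $n$ and over $\{\mu,1-\mu\}$ for even $n$. Let $p_{w,j}$ be the Jacobi polynomials orthonormal for $w\,d\Pi$. The Cauchy-Schwarz inequality gives
$$
\frac1{\ep^*}=\max_w\ w(m)\sum_{2j\le n+1-\deg w}p_{w,j}(m)^2 .
$$

When $m=1/2$, symmetrization makes $q$ a polynomial of degree at most $d=\lfloor(n+1)/2\rfloor$ in $(2\mu-1)^2\sim{\rm Beta}(1/2,\nu/2)$. For ${\rm Beta}(a,b)$, the squares at $0$ of the orthonormal polynomials of degree at most $j$ sum to $(a+1)_j(a+b)_j/\{j!(b)_j\}$, where $(a)_j$ is the rising factorial (Szeg\H{o}, 1975, Section 4.5). The same argument then yields
$$
\ep^*=\frac{j!\,(\nu/2)_{d-j}}{(3/2)_j\,((\nu+1)/2)_{d-j}},\qquad j=\lfloor d/2\rfloor .
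$$

One simulation of Sugasawa et al.\ (2015) has $\ep=0.2$ and $\nu_\ep=5$, so that $\nu=6.5$. For $m=1/2$ and $n=20$ we get $\ep^*\approx0.227$, and $\ep^*$ is nonincreasing in $n$. Thus, for such an area with $n\le20$, some slab with the prescribed mean and variance makes the linear estimator exactly Bayes.

\medskip\noindent{\bf [4] Gamma model with inverse gamma prior.}\ \
Here $Q(\mu)=\mu^2$ and $\kappa=2\pi^2\nu^\nu e^{-\nu}/\Gamma(\nu)$.

\section{Risk Evaluation under the Conjugate Slab}\label{sec:risk}

\subsection{The uncertain Bayes estimator}
The Bayes estimator for $G_\ep$ is
\begin{equation}\label{UB}
\mut_\ep(y)=m+\frac{n}{n+\nu_\ep}\Big\{1-\ep\frac{f(y|m)}{f_{G_\ep}(y)}\Big\}(y-m).
\end{equation}
Its derivative in $\ep$ at zero is
$$
\vp_0(y)=B(y-m)\Big\{\frac{\nu-v_2}{n+\nu}-\frac{f(y|m)}{f_0(y)}\Big\}.
$$

\begin{thm}\label{thm:UB}
Assume $n\ge3$ in the binomial case. Then $c_1=\int\vp_0^2f_0$ is positive, and there is $c_2>0$ such that, as $\ep\to0$,
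$$
R(\mut_\ep,G_\ep)=R_0-c_1\ep^2+o(\ep^2),\qquad \sup_{G\in\cG_\ep}R(\mut_\ep,G)\ge R_0+c_2\ep+o(\ep).
$$
\end{thm}

Comparing with Theorem \ref{thm:main}, almost all of the gain $c_1\ep^2$ depends on the assumed shape of the slab. The possible loss is of larger order than this gain.

\subsection{Estimators that never lose}
A minimax estimator guards against the worst slab, which may be implausible. A user might instead want to do well at $G_\ep$, provided that nothing is lost elsewhere. Call $\muh$ \emph{safe} if $R(\muh,G)\le R_0$ for all $G\in\cG_\ep$, and define
$$
\overline\Delta(\ep)=\sup\{R_0-R(\muh,G_\ep):\muh\text{ is safe}\}.
$$
A minimax estimator is safe, so $\overline\Delta(\ep)\ge\Delta(\ep)$. This weaker demand does not change the exponent.

\begin{thm}\label{thm:safe}
In the binomial family with $\ep\le\ep^*$, the only safe estimator is $\ell$. In the other five families,
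$$
\lim_{\ep\to0}\frac{\log\overline\Delta(\ep)}{\log\Delta(\ep)}=1 .
$$
\end{thm}

\section{Concluding Remarks}\label{sec:conc}
We have determined the value of a small spike when the slab is known only through two moments. The upper bounds in Theorem \ref{thm:main} also apply to empirical Bayes methods that use other independent areas, since by Lemma \ref{lem:minimax} they hold even when $G$ is revealed. Theorems \ref{thm:UB} and \ref{thm:safe} concern rules based on one area and the true hyperparameters. They do not exclude learning a favourable slab from many areas. Only the binomial results are nonasymptotic. For the other families we have not determined the factors in front of the exponentials, which may matter for moderate $\ep$.

\bigskip
\begin{center}{\large\bf Appendix}\end{center}

The letters $c,C$ denote positive constants. They may depend on $n,\nu,m$ and on auxiliary parameters that have been fixed. We write $Y=ny$.

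\bigskip\noindent
{\bf A1. Proof of Lemma \ref{lem:minimax} and a moment correction.}\ \
We may assume $\ep>0$, so that all the marginals are mutually equivalent. Let $V=\sup_{G\in\cG_\ep}\inf_{\muh}R(\muh,G)$, and take $V'>V$ and $G^1,\dots,G^k\in\cG_\ep$. Suppose that no estimator has $\max_jR(\muh,G^j)<V'$. Since the risk is convex in $\muh$, the separating hyperplane theorem gives a mixture of the $G^j$ under which every bounded estimator has risk at least $V'$. This mixture lies in $\cG_\ep$, and truncating its Bayes estimator gives a contradiction.

Thus, for fixed $G^1$, the sets $\{\muh:R(\muh,G)\le V',\,R(\muh,G^1)\le V'\}$ with $G\in\cG_\ep$ and $V'>V$ have the finite intersection property. They are convex and bounded in $L^2(f_{G^1})$, and closed by Fatou's lemma, hence weakly compact. A common point has maximum risk $V$. \qed

\medskip
Our quadrature rules will match the moments of $\Pi$ only approximately. To repair this, define
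$$
\|S\|=\Big(\int N_S^2/f_0\Big)^{1/2}+\sum_{j=0}^2\Big|\int\mu^j\,dS\Big|.
$$
For a function $u$, we have $N_{u\Pi}/f_0=\E_\Pi[u(\mu)(\mu-\ell)|y]$. Under $\Pi$, both $\mu$ and $y$ have moments of some order above two. So the Jensen and H\"older inequalities give an $r<\infty$ with
\begin{equation}\label{holder}
\|u\Pi\|\le C\|u\|_{L^r(\Pi)}.
\end{equation}
Given $S$, let $u_S$ be quadratic on a fixed compact interval and zero elsewhere, chosen so that the moments of $S-u_S\Pi$ of orders $0,1,2$ vanish. Then $\|u_S\|_\infty\le C\|S\|$.

\begin{lem}\label{lem:repair}
Fix $\eta\in(0,1)$. If $\Pi+S\ge0$ and $\|S\|$ is small enough, then
$$
\Delta\big((1-\eta)S(\{m\})\big)\le C\|S\|^2.
$$
\end{lem}

\begin{proof}
Let $G=\Pi+(1-\eta)(S-u_S\Pi)$. If $\|u_S\|_\infty\le\eta/2$, then $G\ge\eta\Pi/2$. So $G$ is a prior with the required moments and atom, and $D(G)\le(2/\eta)\int N_G^2/f_0\le C\|S\|^2$ by (\ref{holder}).
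\end{proof}

\noindent
{\bf A2. Proof of Theorem \ref{thm:main} (i).}\ \
For $Y=0,\dots,n$, the polynomial $P_Y(\mu)=\{\mu-\ell(y)\}f(y|\mu)$ has a zero of exact order $Y$ at $0$, because $\ell>0$. Also $\int P_Y\,d\Pi=0$. These polynomials therefore form a basis of the polynomials of degree at most $n+1$ with $\Pi$-mean zero.

Let $q$ attain (\ref{epstar}), and write $q-\ep^*=\sum_Yc_YP_Y$. For $G\in\cG_\ep$,
$$
\ep-\ep^*\le\int(q-\ep^*)\,dG=\sum_Yc_YN_G(Y/n)\le C\sqrt{D(G)},
$$
which is the lower bound.

The functional $q\mapsto\int q\,d\Pi-\ep^*q(m)$ is nonnegative on the polynomials of degree at most $n+1$ that are nonnegative on $[0,1]$. By the Riesz extension and representation theorems, it is given by a positive measure on $[0,1]$. Adding $\ep^*\delta_m$ produces $G^*\in\cG_{\ep^*}$ with the same first $n+1$ moments as $\Pi$. Thus $N_{G^*}=0$, $f_{G^*}=f_0$ and $\Delta(\ep^*)=0$.

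Let $\bar\ep=\nu/(\nu+1)$ and $\bar G=\bar\ep\delta_m+(1-\bar\ep)\{(1-m)\delta_0+m\delta_1\}\in\cG_{\bar\ep}$. For $\ep^*<\ep\le\bar\ep$, take $G=(1-t)G^*+t\bar G$ with $t=(\ep-\ep^*)/(\bar\ep-\ep^*)$. Then $G\in\cG_\ep$, $N_G=tN_{\bar G}$ and $f_G\ge c$, so $D(G)\le Ct^2$. \qed

\bigskip\noindent
{\bf A3. Proof of Theorem \ref{thm:main} (ii).}

\medskip\noindent
{\bf (Common notation).}\ \
In the normal case we may take $m=0$ and $n=1$, and we put $\lambda=\mu^2/2$, $a=1/2$. In the Poisson case put $\lambda=n\mu$, $a=\nu m$. Let
$$
\beta=\frac{1-B}B,\qquad x=\frac{\beta\lambda}s,\qquad \tau=\sqrt{\frac{1-s}{1+s}}=e^{-\artanh s}.
$$
Under $\Pi$, the variable $x$ has density $s^ae^{(1-s)x}w(x)$, where $w(x)=x^{a-1}e^{-x}/\Gamma(a)$. The point $\mu=m$ corresponds to $x_0=0$ in the normal case and to $x_0=a/s$ in the Poisson case.

Let $p_j$ be the Laguerre polynomials orthonormal for $w$, and put
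$$
K_k(x,x')=\sum_{j<k}p_j(x)p_j(x'),\qquad \ep_k=\frac{s^ae^{(1-s)x_0}}{K_k(x_0,x_0)}.
$$
For $a=1/2$ we have $K_k(0,0)=\sum_{j<k}(1/2)_j/j!\sim2\sqrt{k/\pi}$. For $x>0$, Fej\'er's formula (Szeg\H{o}, 1975, Theorem 8.22.1) states that, locally uniformly and with a constant phase $c_a$,
$$
p_j(x)\sqrt{w(x)}=\pm\pi^{-1/2}(jx)^{-1/4}\cos(2\sqrt{jx}-c_a)+O(j^{-3/4}).
$$
Hence $K_k(x,x)w(x)\sim\pi^{-1}\sqrt{k/x}$ locally uniformly, and every $x>0$ is within $o(1)$ of a zero of $p_k$. It follows that $k\ep_k^2\to\gamma$, where $\gamma=\pi s/4$ in the normal case and $\gamma=\pi^2\sigma^2g(m)^2s$ in the Poisson case. In both cases $\kappa=-4\gamma\log\tau$.

Define
$$
\cL_S(z)=\int e^{(z-1)\lambda}\,dS,\qquad z(t)=\frac1B-\frac\beta s\,\frac{1-t}{1+t},
$$
so that
\begin{equation}\label{mobius}
\{z(t)-1\}\lambda=-(1-s)x+\frac{2xt}{1+t}.
\end{equation}
The M\"obius map $z(t)$ sends the discs $|t|\le\tau$ and $|t|\le\tau^2$ onto the discs with the following real diameters.
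\begin{center}
\begin{tabular}{lcc}
\toprule
&$|t|\le\tau$&$|t|\le\tau^2$\\ \midrule
normal&$[0,\,2/(1+B)]$&$[1/(1+B),\,1]$\\
Poisson&$[-B^{-1/2},\,B^{-1/2}]$&$[0,\,1]$\\ \bottomrule
\end{tabular}
\end{center}

\noindent
{\bf (Lower bound).}\ \
Let $G\in\cG_\ep$, $u=\sqrt{f_G/f_0}$ and $H^2=\int(u-1)^2f_0$. We first show that $H^2\le CD(G)$. Since $\int u^2f_0=1$, we have $H^2\le2\Var_{f_0}(u)$.

In the normal case the posterior mean is $\ell+2u'/u$, so $D(G)=4\int(u')^2f_0$. The claim follows from $\Var_{f_0}(u)\le(1-B)^{-1}\int(u')^2f_0$ (Chernoff, 1981). In the Poisson case, regard $u$ as a function of $Y$. The posterior mean is $\ell\,u(Y+1)^2/u(Y)^2$, with $\ell=(Y+a)/(n+\nu)$. Therefore $D(G)\ge\E_{f_0}[\ell^2\{u(Y+1)-u(Y)\}^2]$. The claim now follows from the negative binomial variance inequality (Cacoullos and Papathanasiou, 1985)
$$
\Var_{f_0}(u)\le\frac B{1-B}\,\E_{f_0}\big[(Y+a)\{u(Y+1)-u(Y)\}^2\big].
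$$

An unbiased estimator of $e^{(z-1)\lambda}$ is $h_z=z^Y$ in the Poisson case and $h_z=z^{-1/2}\exp\{(1-1/z)y^2/2\}$ in the normal case. By the table, $h_{z(t)}$ is locally bounded in $L^2(f_0)$ on $|t|<\tau$, and $|h_{z(t)}|\le\sqrt2$ on $|t|\le\tau^2$. For $|t|<\tau^2$,
$$
\cL_{G-\Pi}(z(t))=2\int h_{z(t)}(u-1)f_0+\int h_{z(t)}(u-1)^2f_0 .
$$
Fix $\rho<\tau$. The first term is analytic and bounded by $CH$ on $|t|\le\rho$. The second is analytic and bounded by $\sqrt2H^2$ on $|t|\le\rho^2$. The ordinary Laguerre polynomials satisfy $\sum_jL_j(2x)(-t)^j=(1+t)^{-1}e^{2xt/(1+t)}$. So (\ref{mobius}) and Cauchy's estimates give
\begin{equation}\label{coef}
\Big|\int L_j(2x)e^{-(1-s)x}\,d(G-\Pi)\Big|\le C(H\rho^{-j}+H^2\rho^{-2j}).
\end{equation}

Expand $q(x)=K_k(x,x_0)^2/K_k(x_0,x_0)^2$ as $\sum_{j\le2k-2}q_jL_j(2x)$. We have $q(x)\le K_k(x,x)$, and $|L_j(2x)|\le e^x$ (Szeg\H{o}, 1975, (7.21.3)). Hence
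$$
|q_j|=2\Big|\int_0^\infty q(x)L_j(2x)e^{-2x}dx\Big|\le2\sum_{i<k}\int_0^\infty p_i(x)^2e^{-x}dx\le Ck^C .
$$
The last step is Parseval's identity applied to $p_i=\pm\{i!/(a)_i\}^{1/2}\sum_{l\le i}\{(a-1)_l/l!\}L_{i-l}$.

Now $q\ge0$, $q(x_0)=1$ and $\int qw=1/K_k(x_0,x_0)$. Integrating $q(x)e^{-(1-s)x}$ against $G$ and using (\ref{coef}), we obtain
$$
\ep\le\ep_k+Ck^C(H\rho^{-2k}+H^2\rho^{-4k}).
$$
Take $k=\lceil(1+\eta)\gamma/\ep^2\rceil$ with $\eta>0$ fixed. For small $\ep$ we have $\ep-\ep_k\ge ck^{-1/2}$, so $D(G)\ge ck^{-C}\rho^{4k}$ uniformly on $\cG_\ep$. Letting $\rho\uparrow\tau$ and $\eta\downarrow0$ gives $\liminf\ep^2\log\Delta(\ep)\ge-\kappa$.

\medskip\noindent
{\bf (Upper bound).}\ \
In the normal case, let $W_k$ be the $k$-point Gauss-Radau rule for $w$ with a node at $\xi_k=0$, and put $s_k=s$. In the Poisson case, let $W_k$ be the $k$-point Gauss rule, choose nodes $\xi_k\to x_0$, and put $s_k=a/\xi_k\to s$.

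Both rules are positive, are exact through degree $2k-2$, and give weight $1/K_k(\xi_k,\xi_k)$ to $\xi_k$. They also satisfy $\int e^{bx}dW_k\le(1-b)^{-a}$ for $0\le b<1$. Indeed, the Hermite interpolant of $e^{bx}$ at the nodes, with the positive nodes doubled, is integrated exactly and lies below $e^{bx}$ on $[0,\infty)$.

Define $x$ and $z_k(t)$ with $s_k$ in place of $s$, and let
$$
S=s_k^ae^{(1-s_k)x}\{W_k(dx)-w(x)dx\},
$$
taken symmetric in $\mu$ in the normal case. Then $\Pi+S\ge0$ and $S(\{m\})\sim\sqrt{\gamma/k}$. By (\ref{mobius}),
$$
\cL_S(z_k(t))=s_k^a\int e^{2xt/(1+t)}\{W_k(dx)-w(x)dx\}.
$$
This function has a zero of order at least $2k-1$ at $t=0$. On $|t|\le t_0<1$ it is bounded by $2\{(1+t_0)/(1-t_0)\}^a$.

Fix $\tau<\rho_1<\rho_2<\rho<1$, and let $\cD=z(\{|t|\le\rho_1\})$. For large $k$, this disc lies in $z_k(\{|t|\le\rho_2\})$. The Schwarz lemma with $t_0=\rho_2/\rho$ gives
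\begin{equation}\label{small}
|\cL_S(z)|\le C\rho^{2k},\qquad z\in\cD .
\end{equation}
We claim that $\|S\|\le C\rho^{2k}$. The moments are controlled by the derivatives of $\cL_S$ at the interior point $z=1$, together with symmetry in the normal case. It remains to bound $\int N_S^2/f_0$.

In the Poisson case, $\cL_S(z)=\sum_Yf_S(Y)z^Y$. Hence (\ref{small}) gives $|f_S(Y)|\le C\rho^{2k}b^Y$ for some $b<\sqrt B$. Moreover $N_S(Y)=(Y+1)f_S(Y+1)/n-\ell f_S(Y)$ and $f_0(Y)\ge c(Y+1)^{a-1}B^Y$. The claim follows.

In the normal case, let
$$
\Psi(u)=\sum_{j\ge0}\frac{u^j}{(1/2)_j}=1+u\int_0^1e^{ut}(1-t)^{-1/2}dt .
$$
With $\phi$ the standard normal density, expansion of the hyperbolic cosine gives
$$
f_S(y)=\phi(y)\int e^{-\lambda}\cosh(y\sqrt{2\lambda})\,dS=\frac{\phi(y)}{2\pi i}\oint_{\partial\cD}\cL_S(z)\Psi\Big(\frac{y^2}{2z}\Big)\frac{dz}z .
$$
By the table, $z$ is bounded away from $0$ on $\partial\cD$, and $\re(1/z)\le\zeta$ there for some $0<\zeta<(1+B)/2$. Also $|\Psi(u)|+|\Psi'(u)|\le C(1+|u|)\max(1,e^{\re u})$. Consequently
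$$
|N_S(y)|=|f_S'(y)+(1-B)yf_S(y)|\le C\rho^{2k}(1+|y|)^3e^{-(1-\zeta)y^2/2}.
$$
Since $f_0(y)\propto e^{-(1-B)y^2/2}$ and $1-\zeta>(1-B)/2$, the claim follows again.

Apply Lemma \ref{lem:repair} with $\eta<1/2$ and $k=\lfloor(1-2\eta)^2\gamma/\ep^2\rfloor$. It gives $\Delta(\ep)\le C\rho^{4k}$ for small $\ep$. Letting $\rho\downarrow\tau$ and $\eta\downarrow0$ completes the proof. \qed

\bigskip\noindent
{\bf A4. Proof of Theorem \ref{thm:main} (iii).}\ \
Dividing $n$, $\nu$ and $Q$ by $v_2$ changes neither the problem nor $\kappa$, and the same holds for affine maps of $y$. So we may assume that $v_2=1$, $\nu>1$, and the family is one of the following. The coordinate $x$ satisfies $dx/d\theta=\sqrt Q$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
&$Q$&range of $x$&$\mu$&$\theta$&$e^\psi$\\ \midrule
gamma&$\mu^2$&$\mathbb R$&$e^x$&$-e^{-x}$&$e^x$\\
neg.\ binomial (NB)&$\mu+\mu^2$&$(0,\infty)$&$\sinh^2\frac x2$&$\log\tanh^2\frac x2$&$\cosh^2\frac x2$\\
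GHS&$1+\mu^2$&$\mathbb R$&$\sinh x$&$2\arctan\tanh\frac x2$&$\cosh x$\\ \bottomrule
\end{tabular}
\end{center}
Under $\Pi$, the density of $x$ is $v(x)\propto Q^{-1/2}e^{\nu(m\theta-\psi)}$. Let $x_0$ correspond to $m$, and put $\omega=v(x_0)=g(m)\sqrt{Q(m)}$. Then $\kappa=2\pi^2\omega$. We write $f(y|x)$ for $f(y|\mu(x))$.

\medskip\noindent
{\bf (Upper bound).}\ \
Put $\tilde v=v$, except in the NB case. There, choose $\nu'\ge\nu$ so that $2\nu'm-1$ is a positive even integer, and let
$$
\tilde v\propto v\,e^{(\nu'-\nu)(m\theta-\psi)}\propto\tanh^{2\nu'm-1}(x/2)\cosh^{-2\nu'-2}(x/2),\qquad \tilde v(x_0)=\omega.
$$
Since $m\theta-\psi$ is largest at $x_0$, we have $\tilde v\le v$.

For an integer $k$, take $h=x_0/k$ in the NB case and $h=1/k$ otherwise. On the range of $x$, define
$$
S=h\sum_j\tilde v(x_0+jh)\,\delta_{x_0+jh}-\tilde v(x)\,dx .
$$
Then $\Pi+S\ge0$ and $S(\{m\})=h\omega$. The functions $\tilde v$, $\mu$ and $f(y|x)$ are analytic in $|\im x|<\pi/2$. In the NB case they are even and $\tilde v(0)=0$, so sums and integrals over $x>0$ are half of those over $\mathbb R$.

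We use Theorem 5.1 of Trefethen and Weideman (2014). Suppose that $u$ is analytic in $|\im x|<\alpha$, tends to zero uniformly there as $|x|\to\infty$, and has $\int|u(x+ib)|dx\le M$ for $|b|<\alpha$. Then the trapezoidal rule on $\mathbb R$ with step $h$ has error at most $2M/(e^{2\pi\alpha/h}-1)$.

Fix $\alpha<\pi/2$. For real $x$ and $|b|<\alpha$, define the real point $x'$ by $Q'(\mu(x'))=Q'(\mu(x))/\cos b$, with $x'\ge0$ in the NB case. In the three families this divides $e^x$, $\cosh x$ and $\sinh x$, respectively, by $\cos b$. Direct calculation in each row of the table gives
$$
|e^{\theta(x+ib)}|=e^{\theta(x')},\qquad |e^{\psi(x+ib)}|=e^{\psi(x')}\cos b,\qquad |Q(\mu(x+ib))|=Q(\mu(x'))\cos^2b .
$$
Hence $|f(y|x+ib)|\le Cf(y|x')$ and $|\tilde v(x+ib)|\le Cv(x')$. Also $|\mu(x+ib)|\le C(1+|\mu(x')|)$.

The Jacobian $|dx/dx'|$ is bounded, except for $|x|\le1$ in the NB case. On that part, $\tilde v$ and $\mu$ are bounded and $x'\le x_1$ for a fixed $x_1$. Since $y\ge0$, we also have $f(y|x')\le Cf(y|x'')$ there for every $x''\in[x_1,x_1+1]$. In all cases, therefore,
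$$
\int\big|\{(\mu-\ell(y))f(y|\cdot)\tilde v\}(x+ib)\big|\,dx\le Cf_0(y)\,\E_\Pi\big[1+|\mu|+|y|\,\big|\,y\big],
$$
and $\int|(\mu^j\tilde v)(x+ib)|dx\le C$ for $j\le2$. The same pointwise bounds give the required uniform decay, because $\nu>1$.

The conditional expectation above lies in $L^2(f_0)$, so $\|S\|\le Ce^{-2\pi\alpha/h}$. By Lemma \ref{lem:repair}, $\Delta((1-\eta)h\omega)\le Ce^{-4\pi\alpha/h}$. Using monotonicity of $\Delta$ and letting $\alpha\uparrow\pi/2$, $\eta\downarrow0$, we get $\limsup\ep\log\Delta(\ep)\le-\kappa$.

\medskip\noindent
{\bf (Lower bound).}\ \
We first construct bounded unbiased estimators.

\begin{lem}\label{lem:est}
Let $K\ge1$, and let $F$ be entire with $|F(x)|\le2e^{K|\im x|}$. In the NB case assume that $F$ is even. Then $U(x)=e^{-x^2}F(x)$ equals $\E[\vp(y)|x]$ for some $\vp$ with $\|\vp\|_\infty\le CK^Ce^{\pi K/2}$.
\end{lem}

\begin{proof}
The density of $Y$ is $e^{\theta Y-n\psi}c_n(Y)$. Up to bounded factors, $c_n(Y)$ is $Y^{n-1}$ for the gamma family, $(1+Y)^{n-1}$ for NB, and $(1+|Y|)^{n-1}e^{-\pi|Y|/2}$ for GHS. The last follows from Stirling's formula and $c_n(Y)\propto|\Gamma((n+iY)/2)|^2$ (Morris, 1982). We shall write $V=Ue^{n\psi}$ as $\int e^{\theta Y}u(Y)\,dY$ and take $\vp=u/c_n$.

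The $j$th derivative of $V$ in $\theta$ is $e^{n\psi}(\sqrt Q\,\partial_x+n\mu)^jU$. Here $\sqrt Q$ and $\mu$ are entire in $x$ and of size $O(e^{|x|})$. Cauchy's estimate for $F$ on circles of radius $1/K$ gives
\begin{equation}\label{Vj}
|V^{(j)}|\le M_j|e^{n\psi}|e^{-(\re x)^2/2}\quad\text{on }|\im x|<\pi/2,\qquad M_j=C_jK^je^{\pi K/2}.
\end{equation}

In the gamma case the strip corresponds to $\re\theta<0$, with $\re x=-\log|\theta|$. By (\ref{Vj}), $V$ and its derivatives decay faster than any power at $0$ and at $\infty$. By the Paley-Wiener theorem, the inverse transform $u$ is a Schwartz function vanishing for $Y\le0$. The inversion integral bounds $|u^{(j)}|$ and $|Y^ju|$ by $CM_j$. Thus $|u(Y)|\le CM_j\min(Y^j,Y^{-j})$.

In the NB case, $\tanh(x/2)$ maps the strip onto the unit disc. By evenness, $V$ is an analytic function of $e^\theta$ on the unit disc. By (\ref{Vj}), its Taylor coefficients satisfy $|u(Y)|\le CM_j(1+Y)^{-j}$.

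In the GHS case the strip corresponds to $|\re\theta|<\pi/2$, and (\ref{Vj}) gives $|V^{(j)}|\le CM_j\min(1,|\cos\theta|^{-n})$. Invert along a vertical line, integrate by parts, and let the line approach $\re\theta=\pm\pi/2$. This gives $|u(Y)|\le CM_j(1+|Y|)^{-j}e^{-\pi|Y|/2}$.

In each case, a fixed $j>n+1$ proves the lemma.
\end{proof}

Let $\vp$ be bounded and $U=\E[\vp|x]$. Since $dU/d\theta=n\E[\vp\,(y-\mu)|x]$,
$$
(n+\nu)\E[\vp\,(\ell-\mu)|x]=\sqrt Q\,U'+\nu(m-\mu)U=\frac{(\sqrt Q\,vU)'}v\equiv\cA U,
$$
where primes denote derivatives in $x$. As $\int|N_G|\le\sqrt{D(G)}$, every $U$ in Lemma \ref{lem:est} satisfies
\begin{equation}\label{stein}
\Big|\int\cA U\,dG\Big|\le CK^Ce^{\pi K/2}\sqrt{D(G)}.
\end{equation}

Suppose that $\liminf\ep\log\Delta(\ep)<-2\pi^2\omega$. Then there are $b'>b>2\pi\omega$, a sequence $\ep_j\to0$ and priors $G^j\in\cG_{\ep_j}$ with $D(G^j)\le e^{-\pi b'/\ep_j}$. Pass to a subsequence along which the laws of $x$ converge vaguely, on the closure of the range of $x$, to a subprobability measure $G^\infty$.

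For fixed real $\xi$, take $U=e^{-x^2+i\xi x}$, or its even part in the NB case. Then $\cA U$ is continuous and vanishes at infinity, so (\ref{stein}) gives $\int\cA U\,dG^\infty=0$. This extends to every smooth $U$ with compact support in the open range of $x$. To see this, apply Fourier inversion to $e^{x^2}U$, extended evenly in the NB case, and use Fubini's theorem. Hence $G^\infty/v$ has zero distributional derivative. So $G^\infty=c_0\Pi$ on the open range, with $0\le c_0\le1$.

Let $\Phi$ be the distribution function of the Fej\'er density $(1-\cos u)/(\pi u^2)$. It is entire of exponential type one and bounded by one on $\mathbb R$. By the Phragm\'en-Lindel\"of principle, $|\Phi(u)|\le e^{|\im u|}$. Put $K_j=b/\ep_j$ and $F_j(x)=\Phi(K_j(x-x_0))$, adding $\Phi(K_j(-x-x_0))$ in the NB case. With $J=e^{-x^2}$, inequality (\ref{stein}) for $U=JF_j$ shows that
$$
\int\sqrt Q\,JF_j'\,dG^j+\int F_j\,\cA J\,dG^j\longrightarrow0 .
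$$

We have $\Phi'\ge0$ and $\Phi'(0)=1/(2\pi)$, and the added NB term has derivative $O(1/K_j)$ uniformly on $x\ge0$. Because of the atom at $x_0$, the first integral is at least $\sqrt{Q(m)}J(x_0)\,b/(2\pi)-o(1)$.

The functions $F_j$ are uniformly bounded on the range of $x$. They converge there to the indicator of $x>x_0$, uniformly outside each neighbourhood of $x_0$. Since $G^\infty$ has no atom at $x_0$, the second integral tends to
$$
c_0\int_{x_0}^\infty(\sqrt Q\,vJ)'\,dx=-c_0\,\omega\sqrt{Q(m)}J(x_0).
$$
Thus $b\le2\pi c_0\omega\le2\pi\omega$, a contradiction. \qed

\bigskip\noindent
{\bf A5. Proof of Theorem \ref{thm:UB}.}\ \
For small $\ep$, the prior $G_\ep$ gives mass bounded away from zero to a fixed compact interval on each side of $m$. For every $y$, we have $f(y|\mu)\ge cf(y|m)$ on one of these intervals. So $f(y|m)/f_{G_\ep}(y)$ is uniformly bounded. By (\ref{UB}), the function $\vp_\ep=(\mut_\ep-\ell)/\ep$ satisfies $|\vp_\ep|\le C|y-m|$ and tends pointwise to $\vp_0$.

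Moreover $f_{G_\ep}\le Cf_{\Pi_{\nu'}}$ for a fixed $\nu'\in(\max(0,v_2),\nu)$. Dominated convergence gives
$$
D(G_\ep)=\ep^2\int\vp_\ep^2f_{G_\ep}=\ep^2\{c_1+o(1)\}.
$$
The ratio $f_0(y)/f(y|m)$ is strictly convex in $y$, so $\vp_0$ has at most three zeros. The sample space has at least four points, and thus $c_1>0$.

Let $T(\mu)=\E[\vp_0(y)\{\mu-\ell(y)\}|\mu]$. Then $\int T\,d\Pi=0$, whereas
$$
\int T\,dG_\ep=\ep\int\vp_0\vp_\ep f_{G_\ep}=\ep\{c_1+o(1)\}.
$$
The two priors share two moments, so the continuous function $T$ is not a quadratic polynomial. Hence there is a function $u$ with $|u|\le1/2$ and compact support in the open mean space such that $\int\mu^ju\,d\Pi=0$ for $j\le2$ and $c_2\equiv-2\int Tu\,d\Pi>0$. For small $\ep$, the measure $G=G_\ep+u\Pi$ belongs to $\cG_\ep$. By (\ref{gain}),
$$
R_0-R(\mut_\ep,G)\le2\ep\int\vp_\ep(N_{G_\ep}+N_{u\Pi})=-c_2\ep+o(\ep),
$$
which completes the proof. \qed

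\bigskip\noindent
{\bf A6. Proof of Theorem \ref{thm:safe}.}\ \
Let $\ell+\vp$ be safe, and put $I(S)=2\int\vp N_S$. By (\ref{gain}),
\begin{equation}\label{safe}
I(G)\ge\int\vp^2f_G\ge0,\qquad G\in\cG_\ep .
\end{equation}
In the binomial case, the prior $G^*$ of A2 gives $\int\vp^2f_0=0$, as claimed.

For the other families, fix $\eta\in(0,1)$ and put $\ep'=(1+\eta)^2\ep$ and $\Lambda=2\Delta(\ep')$. Choose $G'\in\cG_{\ep'}$ with $D(G')\le\Lambda$, and set $G^*=(G'+\eta\Pi)/(1+\eta)$. Then
$$
D(G^*)\le\Lambda,\qquad G^*\ge(1+\eta)\ep\delta_m+\frac\eta2\,\Pi .
$$
By (\ref{safe}) and the Cauchy-Schwarz inequality, $\int\vp^2f_{G^*}\le I(G^*)\le4\Lambda$. In particular, $|I(S)|\le C\sqrt\Lambda\,\|S\|$ for every $S$.

We next subtract from $G^*$ a multiple of $G_\ep-\Pi$, after truncating its tails. Write $G_\ep=\ep\delta_m+\varrho\Pi$. For each fixed $j$, the integral $\int\varrho^jd\Pi$ stays bounded as $\ep\to0$, because it is expressed through conjugate normalizing constants at parameters tending to $\nu$. Let $M=\Lambda^{-\eta}$ and $T=(\varrho-M)_+\Pi$. By (\ref{holder}), for a sufficiently large fixed $j$,
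$$
\|T\|\le CM^{1-j/r}\le C\Lambda .
$$
Then $T'=T-u_T\Pi$ also satisfies $\|T'\|\le C\Lambda$.

The signed measure $S=G_\ep-\Pi-T'$ has vanishing moments of orders $0,1,2$, and $S\le\ep\delta_m+M\Pi$ for small $\ep$. Therefore $G^*-\eta S/(2M)\in\cG_\ep$, and (\ref{safe}) gives $I(S)\le8M\Lambda/\eta$. Since $I(\Pi)=0$,
$$
R_0-R(\ell+\vp,G_\ep)\le I(G_\ep)=I(S)+I(T')\le C\Lambda^{1-\eta}.
$$
We have shown that $\Delta(\ep)\le\overline\Delta(\ep)\le C\Delta((1+\eta)^2\ep)^{1-\eta}$ for small $\ep$. Applying Theorem \ref{thm:main} and letting $\eta\downarrow0$ completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In {\it Recent Advances in Statistics}. Academic Press.
\item Cacoullos, T. and Papathanasiou, V. (1985). On upper bounds for the variance of functions of random variables. {\it Statist. Probab. Lett.} {\bf 3}.
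\item Calmon, F. P., Polyanskiy, Y. and Wu, Y. (2018). Strong data processing inequalities for input constrained additive noise channels. {\it IEEE Trans. Inform. Theory} {\bf 64}. arXiv:1512.06429.
\item Chernoff, H. (1981). A note on an inequality involving the normal distribution. {\it Ann. Probab.} {\bf 9}.
\item Datta, G. S. and Mandal, A. (2015). Small area estimation with uncertain random effects. {\it J. Amer. Statist. Assoc.} {\bf 110}.
\item Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. {\it Ann. Statist.} {\bf 7}.
\item Dytso, A. and Poor, H. V. (2020). Estimation in Poisson noise: properties of the conditional mean estimator. {\it IEEE Trans. Inform. Theory} {\bf 66}. arXiv:1911.03744.
\item Jackson, D. A., O'Donovan, T. M., Zimmer, W. J. and Deely, J. J. (1970). $G_2$-minimax estimators in the exponential family. {\it Biometrika} {\bf 57}.
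\item Karlin, S. and Studden, W. J. (1966). {\it Tchebycheff Systems}. Interscience.
\item Karvonen, T., Oates, C. J. and Girolami, M. (2021). Integration in reproducing kernel Hilbert spaces of Gaussian kernels. {\it Math. Comp.} {\bf 90}.
\item Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
\item Morris, C. N. (1982). Natural exponential families with quadratic variance functions. {\it Ann. Statist.} {\bf 10}.
\item Morris, C. N. (1983). Natural exponential families with quadratic variance functions: statistical theory. {\it Ann. Statist.} {\bf 11}.
\item Sugasawa, S., Kubokawa, T. and Ogasawara, K. (2015). Empirical uncertain Bayes methods in area-level models. arXiv:1510.07361.
\item Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. {\it SIAM Rev.} {\bf 56}.
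\item Wu, Y. and Verd\'u, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. {\it Proc. 48th Allerton Conference}.
\end{list}

\end{document}
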